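# Serving Every Buyer from One Randomized Response: The Privacy Budget of a Universal Record

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized response can be sold to any number of buyers at the privacy cost of the most accurate copy. This paper determines the cost when every buyer may instead choose their own $\epsilon$-LDP queries and must receive exactly the standard output distribution. On a domain of size $m$, the smallest total budget $B$ satisfies $\sinh(B/2)=\Theta(\sqrt m\,\sinh(\epsilon/2))$, uniformly in $m$ and $\epsilon$. For buyers with one query each, the constant is exactly $\sqrt{\pi/2}$ as $m\to\infty$ and $\epsilon\to0$, at any relative rate. As $\epsilon\to\infty$, the answer is $e^B\sim(m-1)e^\epsilon$.

The upper bounds are attained by one stored report, after which the raw value can be deleted. The same order holds for adaptive buyers. It also holds at every moment when $\epsilon$ is released gradually and its final value is unknown.

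## 1. Introduction

Differential Privacy [1] limits what an output reveals about an individual. Local Differential Privacy (LDP) [2] enforces this limit before data leave the client, as in RAPPOR [3]. The same datum is often requested many times, so the relevant guarantee is that of all the answers together.

Pan [4] showed that a randomized response can be relaxed repeatedly, with every output keeping its standard distribution and the whole sequence costing only as much as its last member. The application proposed there is a data market in which unlimited sales cost a total budget of $\epsilon$. All buyers in that market use the same mechanism. In practice, one may want a frequency oracle, another a private mean, and a third a single attribute that is refined later.

This raises a question: what total budget lets a client serve unlimited buyers, each of whom may spend $\epsilon$ in any way?

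### 1.1 Our Result

The client perturbs its value $X\in[m]$ into a *record*. Each buyer is then served by a *responder* that sees the record but not $X$. Two properties are required.

**Property 1.1.** *If a buyer's queries respect the budget $\epsilon$, the answers have exactly the distribution they would have if the queries were applied to $X$.*

**Property 1.2.** *The record is $B$-LDP. Consequently, so is the joint view of all the buyers.*

Let $B_1$ be the infimum of such $B$ when each buyer asks one query, and $B_\infty$ the infimum when buyers ask adaptive sequences of queries. For all $m\ge2$ and $\epsilon>0$, we prove

$$\tfrac12\sqrt{m-1}\,\sinh\tfrac\epsilon2\ \le\ \sinh\tfrac{B_1}2\ \le\ \sinh\tfrac{B_\infty}2\ \le\ 17\sqrt{m-1}\,\sinh\tfrac\epsilon2 .$$

We also find the sharp constants at both ends. As $m\to\infty$ and $\epsilon\to0$,

$$\sinh\tfrac{B_1}2=(1+o(1))\sqrt{\tfrac{\pi m}2}\,\sinh\tfrac\epsilon2 .$$

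For large $\epsilon$, the constant follows from bounds valid for all parameters:

$$(m-1)(e^\epsilon-4)\le e^{B_1}\le e^{B_\infty}\le1+(m-1)(e^\epsilon-1).$$

In the first limit, $B_1\sim\epsilon\sqrt{\pi m/2}$ when $m\epsilon^2\to0$, and $B_1=\ln(\pi m\epsilon^2/2)+o(1)$ when $m\epsilon^2\to\infty$. A constant total budget therefore serves every buyer at $\epsilon\approx m^{-1/2}$, whereas a stored randomized response only reaches $\epsilon\approx m^{-1}$.

The lower bounds apply even if the client keeps $X$. Finally, we show that the record itself can be released gradually.

### 1.2 Existing Work

Gradual and multiple release have been studied for randomized response [4, 5], additive noise [6, 7], and subset selection [8]. These works vary the privacy level within one family of mechanisms.

For $m=2$, randomized response simulates every $\epsilon$-LDP mechanism [9], including interactive ones [10], so $B_1=B_\infty=\epsilon$. Applying Blackwell's comparison one query at a time, as we do, is an idea used for two inputs in [11].

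For larger $m$, the maximal LDP channels are studied in [12]. The closest work is Zhang [13], which serves unknown decision-makers with one channel of the *same* budget and finds that only a $1/(2^{m-1}-1)$ fraction of the value of information can be guaranteed. We determine the budget at which nothing is lost. Correlated noise is used in [14, 15] to make several binary responses cheaper, at a cost that grows with their number.

The problem is analogous to joint measurability in physics, where two-outcome measurements are governed by 1-summing constants [16] and more outcomes are the main difficulty. For qubits, Renner [17] and Zhang and Chitambar [18] proved that more outcomes do not change the threshold. Lemma 3.1 is a Gaussian counterpart in every dimension. Its Voronoi step adapts Linhart's proof that segments minimize mean width for a given circumradius [19].

## 2. Background

Throughout, $a=e^\epsilon$, $c=e^B$, and $\tau=\sqrt{2/\pi}$. For a vector $\ell$, $\bar\ell$ is the average of its entries and $|\ell|$ is its Euclidean norm. All channels have finitely many outputs.

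### 2.1 LDP and Privacy Budget

Let $K_\epsilon=\{\ell\in\mathbb R_{\ge0}^m:\max\ell\le a\min\ell\}$. A query is a channel $Q(o|x)$. It is $\epsilon$-LDP if $Q(o|\cdot)\in K_\epsilon$ for every $o$.

A transcript $h=(Q_1,o_1,\dots,Q_t,o_t)$ has likelihood $\ell_h(x)=\prod_iQ_i(o_i|x)$. Write $ho$ for $h$ extended by the next query and the answer $o$. That query is *admissible* if $\ell_{ho}\in K_\epsilon$ for every $o$. This is the privacy budget of [4]: only the whole transcript is constrained, and a single query may exceed $\epsilon$.

**Definition 2.1.** A record is *$\epsilon$-universal* if some responder, answering each query before seeing the next, produces the answers of every admissible transcript $h$ with probability $\ell_h(x)$ when $X=x$.

We discard transcripts with $\ell_h=0$. For the others,

$$v_h=\ell_h/\bar\ell_h-\mathbf 1\ \in\ C_\epsilon:=\{v:\bar v=0,\ \mathbf 1+v\in K_\epsilon\}.$$

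If $v\in C_\epsilon$, the entries of $\mathbf 1+v$ have mean one and lie in $[\alpha,a\alpha]$ for some $\alpha\le1$. Their variance is at most $(1-\alpha)(a\alpha-1)\le(a-1)^2/(4a)$. Hence

$$\|v\|_\infty\le\max v-\min v\le a-1,\qquad |v|\le\sqrt m\,\sinh\tfrac\epsilon2. \tag{1}$$

### 2.2 Convex Order

Write $V\preceq Y$ if $\mathbb E\phi(V)\le\mathbb E\phi(Y)$ for all convex $\phi$. For integrable vectors, Strassen's theorem [20] says that this holds exactly when some coupling has $\mathbb E[Y|V]=V$. When the means agree, subtracting a tangent lets us assume $\phi\ge0=\phi(0)$.

Given a reference distribution $\nu$, write the channel of a record $Z$ as $U(z|x)=\nu(z)(1+Y_x(z))$. We call $Y$ the *score*; it is centered under $\nu$. Any event $A$ generated from the record satisfies

$$\Pr(A\mid X=x)=\Pr{}_\nu(A)\,\big(1+\mathbb E_\nu[Y_x\mid A]\big). \tag{2}$$

For a single query, let $V=v_o$ with probability $\bar\ell_o$. By Strassen's theorem and Eq. (2), the record simulates the query whenever $V\preceq Y$.

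### 2.3 Randomized Response and Its Variants

*Randomized response* $\mathrm{RR}_\lambda$ outputs $X$ with probability $\lambda$ and a uniform value otherwise. An event generated from its output has likelihood $\ell$ in $X$ if and only if its likelihood in the output is

$$\ell^{(\lambda)}=\bar\ell\,\mathbf 1+(\ell-\bar\ell\,\mathbf 1)/\lambda. \tag{3}$$

This map is linear and fixes $\mathbf 1$. If it is nonnegative on $K_\epsilon$, a responder holding $z$ can answer $o$ with probability $\ell^{(\lambda)}_{ho}(z)/\ell_h^{(\lambda)}(z)$. The worst case is $\ell\propto(1,a,\dots,a)$, which arises from a binary query. Therefore $\mathrm{RR}_\lambda$, whose budget is given by $c=1+m\lambda/(1-\lambda)$, is $\epsilon$-universal exactly when

$$c\ge1+(m-1)(a-1). \tag{4}$$

*Subset selection* $\mathrm{SS}(d,\lambda)$ [21] outputs a $d$-element set $T$. With probability $\lambda$ it is uniform among the sets containing $X$, and otherwise it is uniform among all $d$-element sets. With $\nu$ uniform,

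$$Y=\lambda\big(\tfrac md\mathbf 1_T-\mathbf 1\big),\qquad c=1+\frac{\lambda m}{(1-\lambda)d}.$$

*Optimized unary encoding* (OUE) [22] outputs $m$ independent bits. Bit $X$ is one with probability $1/2$, and each other bit is one with probability $1/(c+1)$. It is $B$-LDP. Let $\nu$ make every bit one with probability $1/(c+1)$. The coordinates of $Y$ are then i.i.d., with values $-\frac{c-1}{2c}$ and $\frac{c-1}2$ and variance $\sinh^2(B/2)$.

## 3. Privacy Budget of a Universal Record

We begin with buyers of binary randomized responses, who give the lower bounds. We then serve arbitrary single queries, adaptive queries, and finally a growing budget.

### 3.1 Binary Randomized Responses

For $s\in\{\pm1\}^m$, consider the query that returns $s_X$ with probability $a/(a+1)$ and $-s_X$ otherwise. Suppose a $B$-LDP record simulates all these queries. Take $\nu$ to be its distribution under uniform $X$, so that $Y\in C_B$.

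Let $f_s(z)\in[-1,1]$ be the expected answer given $z$. Then $\mathbb E_\nu[f_s(1+Y_x)]=s_x\tanh\frac\epsilon2$. Subtracting the average over $x$ gives

$$\mathbb E_\nu[f_sY_x]=(s_x-\bar s)\tanh\tfrac\epsilon2 .$$

Multiply by $s_x$, sum over $x$, and average over uniform $s$:

$$(m-1)\tanh\tfrac\epsilon2\le\mathbb E_\nu\mathbb E_s|\langle s,Y\rangle|.$$

We always have $\mathbb E_s|\langle s,y\rangle|\le|y|$. Moreover, a sum of independent centered variables with total variance one is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3$ of a standard Gaussian [23]. This gives $\mathbb E_s|\langle s,y\rangle|\le\tau|y|+\|y\|_\infty$. Using Eq. (1) and $c-1=2\sqrt c\sinh\frac B2$,

$$(m-1)\tanh\tfrac\epsilon2\le\min\{\sqrt m,\ \tau\sqrt m+2\sqrt c\}\,\sinh\tfrac B2. \tag{5}$$

Large $\epsilon$ needs another argument. Let $X$ be uniform and $X^*$ an independent draw from its posterior given $Z$. The simulated answer to query $s$ differs from each of $s_X$ and $s_{X^*}$ with probability $1/(a+1)$. Hence $\Pr(s_X\ne s_{X^*})\le2/(a+1)$, and averaging over $s$ gives $\Pr(X\ne X^*)\le4/(a+1)$. The best estimator $\hat x(Z)$ therefore has errors $r_y=\Pr(\hat x\ne y\mid X=y)$ with $\bar r\le4/(a+1)$.

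Let $n_x(z)$ be the probability of answering "no" to the query "is $X=x$?". By $B$-LDP,

$$\frac1{a+1}=\sum_zU(z|x)n_x(z)\ge\frac1c\sum_{y\ne x}\ \sum_{z:\hat x(z)=y}U(z|y)n_x(z)\ge\frac1c\sum_{y\ne x}\Big(\frac a{a+1}-r_y\Big).$$

Averaging over $x$ yields

$$c\ge(m-1)(a-4). \tag{6}$$

If $a\le16/3$, use Eq. (5) with $\cosh^2\frac\epsilon2\le2$ and $m\le2(m-1)$. If $a\ge16/3$, Eq. (6) gives $c\ge(m-1)a/4$, and post-processing gives $c\ge a$. Substitute both into $2\sinh\frac B2=\sqrt c\,(1-1/c)$. In either case we obtain the following.

**Theorem 3.1.** *A $B$-LDP record that simulates all binary $\epsilon$-LDP randomized responses satisfies Eq. (5), Eq. (6), and*
$$\sinh\tfrac B2\ge\tfrac12\sqrt{m-1}\,\sinh\tfrac\epsilon2 .$$

If a client serves these $2^m$ buyers by any method at all, the tuple of answers is such a record. The theorem thus bounds every method.

### 3.2 Arbitrary Queries with a Single Answer

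The score of OUE resembles a Gaussian vector, and Eq. (1) places every query in a Euclidean ball. We first compare these two objects.

**Lemma 3.1.** *Let $V$ be a centered, finitely supported vector in $\mathbb R^n$ with $|V|\le1$, and let $G$ be standard Gaussian. Then $\tau V\preceq G$.*

*Proof.* Fix a convex $\phi$. Choose $p$ to minimize $\max_{|y|=\tau}(\phi(y)-\langle p,y\rangle)$, and subtract $\langle p,\cdot\rangle$ and the minimum from $\phi$. Now $\phi\le0$ on the ball of radius $\tau$, so it suffices to prove $\mathbb E\phi(G)\ge0$.

The origin is in the convex hull of the zeros of $\phi$ on the sphere. Otherwise, moving $p$ in a separating direction would lower the maximum. Choose distinct unit vectors $u_1,\dots,u_k$ with $\phi(\tau u_i)=0$ and $0\in\operatorname{conv}\{u_i\}$. A subgradient at $\tau u_i$ is an outer normal to the ball. Thus, for some $\alpha_i\ge0$,

$$\phi(y)\ge\alpha_i(\langle u_i,y\rangle-\tau)\quad\text{for all }y.$$

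The cells $A_i=\{y:\langle u_i,y\rangle=\max_j\langle u_j,y\rangle\}$ partition $\mathbb R^n$ up to a null set. Write $G=gu_i+G^\perp$. Given $G^\perp$, the event $G\in A_i$ is

$$g\ge t:=\max_{j\ne i}\frac{\langle u_j,G^\perp\rangle}{1-\langle u_i,u_j\rangle}.$$

Since $0\in\operatorname{conv}\{u_j\}$, we have $\langle u_i,y\rangle\ge0$ throughout $A_i$, so $t\ge0$. For each such $t$, $\mathbb E[g\mid g\ge t]\ge\mathbb E[g\mid g\ge0]=\tau$. Therefore

$$\mathbb E\phi(G)\ge\sum_i\alpha_i\,\mathbb E\big[(\langle u_i,G\rangle-\tau)\mathbf 1_{A_i}(G)\big]\ge0.\qquad\square$$

The next lemma transfers this comparison to discrete scores. Its conclusion is an exact domination, so it introduces no simulation error. The proof is in Appendix A.

**Lemma 3.2.** *For each $\eta\in(0,1)$ there is $\beta_0>0$ with the following property. Let $\xi\in\mathbb R^m$ have i.i.d. finitely supported coordinates with mean zero, variance one, and $\mathbb E|\xi_1|^3\le\beta_0\sqrt m$. If $V$ is centered and finitely supported, with $|V|\le1$ and $\|V\|_\infty\le3/\sqrt m$, then $(1-\eta)\tau V\preceq\xi$.*

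Fix $\eta$ and use OUE with

$$\sinh\tfrac B2=\frac{\sqrt m\,\sinh(\epsilon/2)}{(1-\eta)\tau}.$$

Its normalized score $\xi=Y/\sinh\frac B2$ satisfies $|\xi_1|\le\sqrt c$. As $m\to\infty$ and $\epsilon\to0$,

$$\mathbb E|\xi_1|^3\le\sqrt c\le1+2\sinh\tfrac B2=o(\sqrt m).$$

By Eq. (1), the vector of any $\epsilon$-LDP query, divided by $\sqrt m\sinh\frac\epsilon2$, meets the conditions of Lemma 3.2 once $2\sqrt a\le3$. Hence this record eventually simulates every such query.

Conversely, any record with no larger budget also has $\sqrt c=o(\sqrt m)$, so Eq. (5) gives a matching lower bound. Letting $\eta\to0$ proves:

**Theorem 3.2.** *As $m\to\infty$ and $\epsilon\to0$, at any relative rate,*
$$\sinh\tfrac{B_1}2=(1+o(1))\sqrt{\tfrac{\pi m}2}\,\sinh\tfrac\epsilon2,$$
*and OUE attains this value.*

### 3.3 Adaptive Queries

An adaptive buyer is harder to serve, because each answer must leave enough information for every possible continuation. The following definition expresses this.

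**Definition 3.1.** A centered vector $Y$ *carries* a convex set $C\ni0$ if there are finitely supported distributions $\mu_v$, $v\in C$, such that:

1. $\mu_v$ has mean $v$;
2. $\mu_0\preceq Y$;
3. $v\mapsto\int\phi\,d\mu_v$ is concave for every convex $\phi$.

**Lemma 3.3.** *A record whose score carries $C_\epsilon$ is $\epsilon$-universal.*

*Proof.* The responder keeps a register $R$. Under $\nu$, we maintain that $h$ has probability $\bar\ell_h$, that $R\sim\mu_{v_h}$ given $h$, and that $\mathbb E[Y\mid h,R]=R$. Condition 2 and Strassen's theorem provide the initial register.

For an admissible query, put $p_o=\bar\ell_{ho}/\bar\ell_h$. Then $v_h=\sum_op_ov_{ho}$, and Condition 3 gives $\sum_op_o\mu_{v_{ho}}\preceq\mu_{v_h}$. By Strassen's theorem, the responder can draw $(o,R')$ from $R$ so that $o$ has probability $p_o$, $R'\sim\mu_{v_{ho}}$ given $o$, and $\mathbb E[R\mid h,o,R']=R'$. The tower property preserves the invariant.

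Thus $\mathbb E_\nu[Y\mid h]=v_h$, and Eq. (2) gives $\Pr(h\mid X=x)=\ell_h(x)$. $\square$

**Lemma 3.4.** *For every $n$, a uniform $\xi\in\{\pm1\}^n$ carries the Euclidean ball of radius $1/8$.*

*Proof.* Let $\xi^w$ have density $f_w(\xi)=\prod_j(1+w_j\xi_j)$ with respect to $\xi$, so that its mean is $w$. Define

$$\mu_v=\tfrac12\operatorname{Law}(\xi^{4v}/2)+\big(\tfrac12-32|v|^2\big)\operatorname{Law}(\xi)+32|v|^2\,\delta_0 .$$

The first term supplies the mean, and the other two will supply concavity. Conditions 1 and 2 are immediate.

For Condition 3, assume $\phi\ge0=\phi(0)$. The second derivative of $\int\phi\,d\mu_v$ along a unit vector $u$ is

$$8\,\mathbb E[H\phi(\xi/2)]-64\,\mathbb E\phi(\xi),\qquad H=\partial_s^2f_{w+su}\big|_{s=0},\quad w=4v. \tag{7}$$

To bound $H$, note that

$$\mathbb E[f_{w+su}f_{w+tu}]=\prod_j\big(1+(w_j+su_j)(w_j+tu_j)\big).$$

Its coefficients in $(s,t)$ are bounded in absolute value by those of $\exp(|w|^2+b(s+t)+st)$, where $b=\sum_j|w_ju_j|\le|w|\le\frac12$. Differentiating twice in each variable,

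$$\mathbb EH^2\le e^{1/4}(2+4b^2+b^4)<4.$$

Kahane's inequality [24] states that $\Pr(N(\xi)>2)\le4\Pr(N(\xi)>1)^2$ for every seminorm $N$. Put $\psi(y)=\max\{\phi(y),\phi(-y)\}$, and apply it to the gauge of $\{\psi\le t\}$ for each $t>0$. With Cauchy–Schwarz,

$$\mathbb E[H\phi(\xi/2)]\le2\int_0^\infty\Pr(\psi(\xi/2)>t)^{1/2}\,dt\le4\,\mathbb E\psi(\xi)\le8\,\mathbb E\phi(\xi).$$

So Eq. (7) is nonpositive. $\square$

**Lemma 3.5.** *If $d\le m/2$ and $8(a-1)\sqrt d\le\lambda\le1$, then $\mathrm{SS}(d,\lambda)$ is $\epsilon$-universal.*

*Proof.* Generate a uniform $T$ by drawing a uniform sequence $\Pi$ of $d$ disjoint ordered pairs $(i_k,j_k)$ and selecting one member of each pair with a sign $\xi_k$. Then $Y=y_\Pi+L_\Pi\xi$, where $\mathbb Ey_\Pi=0$ and

$$L_\Pi w=\frac{\lambda m}{2d}\sum_kw_k(e_{i_k}-e_{j_k}).$$

For $v\in C_\epsilon$, define $(D_\Pi v)_k=\frac{m-1}{\lambda m}(v_{i_k}-v_{j_k})$. Eq. (1) gives $|D_\Pi v|\le1/8$. A uniform pair satisfies $\mathbb E[(v_i-v_j)(e_i-e_j)]=2v/(m-1)$, so $\mathbb E[L_\Pi D_\Pi v]=v$.

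Given $\Pi$, draw $R$ from the distribution of Lemma 3.4 with mean $D_\Pi v$, and let $\mu_v$ be the law of $y_\Pi+L_\Pi R$. Its mean is $v$. Conditions 2 and 3 are preserved by these affine maps and by averaging over $\Pi$. Lemma 3.3 finishes the proof. $\square$

Choosing the parameters as in Appendix B, and recalling Eq. (4), we have:

**Theorem 3.3.** *For all $m\ge2$ and $\epsilon>0$,*
$$\sinh\tfrac{B_\infty}2\le17\sqrt{m-1}\,\sinh\tfrac\epsilon2\qquad\text{and}\qquad e^{B_\infty}\le1+(m-1)(e^\epsilon-1).$$

### 3.4 A Growing Privacy Budget

Now let $0<\epsilon_1<\epsilon_2<\cdots$ be a fixed sequence that the client learns one term at a time. During period $t$, each buyer may extend their transcript within $K_{\epsilon_t}$. The client keeps $X$ and extends the record at the start of each period.

For single queries, nothing is lost. The two values of an OUE score coordinate move outward as $B$ grows, so the scores increase in convex order. Each OUE record is therefore a post-processing of the next. The client draws the next record from its conditional distribution given $X$ and the current one. The history then costs only as much as its last member, and the constant of Theorem 3.2 is retained.

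For adaptive buyers, we use the fact that continuing a transcript from budget $\epsilon$ to budget $\epsilon'$ is itself a process of budget at most $\epsilon+\epsilon'$. This was observed for randomized response in [4]. Appendix C serves these continuations from nested subsets and proves:

**Theorem 3.4.** *There is an absolute constant $C$ and a scheme that serves every adaptive buyer exactly, such that for every $t$ the whole record up to period $t$ is $B^{(t)}$-LDP with*
$$\sinh\tfrac{B^{(t)}}2\le C\sqrt m\,\sinh\tfrac{\epsilon_t}2 .$$

By Theorem 3.1, this order is optimal in every period.

## 4. Discussion

### 4.1 Comparison with Randomized Response

By Eq. (4) and (6), randomized response is asymptotically the best record when $\epsilon$ is large. When $m\epsilon$ is small, it needs about $(m-1)\epsilon$, which exceeds the optimum by a factor of order $\sqrt m$.

For $m=10^4$ and $\epsilon=0.01$, Eq. (4) requires $B\approx4.62$. The leading term of Theorem 3.2 gives $B\approx1.18$. The latter is an asymptotic value and is not a certified budget at these parameters.

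### 4.2 Limitations

Exactness concerns each buyer's own transcript. Buyers who select queries from one another's answers may lose it, although Property 1.2 still holds. Apart from the responder for randomized response, the responders come from Strassen's theorem, and we do not claim that they are efficient. We have not determined whether $\sqrt{\pi/2}$ is also the constant for $B_\infty$.

## 5. Application

### 5.1 Data Market

A seller can publish a per-buyer limit $\epsilon$ and accept all mechanisms within it, with no accounting across buyers. A buyer who declares a finite adaptive strategy in advance counts as a single query, so the sharp constant applies. The lower bound uses only yes-or-no questions. Hence, in the limit of Theorem 3.2, offering every LDP mechanism costs no more than offering those questions.

### 5.2 Permanent Randomized Response

RAPPOR stores a permanent perturbation and answers one fixed kind of query from it. A universal record plays this role for queries that have not yet been designed. For a fixed $\epsilon$, the client can store one subset and delete $X$. An adversary who later obtains the device and all past answers still sees only a $B$-LDP view.

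## Appendix A. Proof of Lemma 3.2

Put $\beta=\mathbb E|\xi_1|^3/\sqrt m$. Fix a convex $\phi\ge0=\phi(0)$ and write $\Phi=\mathbb E\phi(\xi)$. No smallness condition on $\beta$ below depends on $\phi$, $V$, or $m$.

**Step 1: Gaussian replacement.** Let $A$ be a $k\times m$ matrix with columns $A_x$ and entries bounded in absolute value by $3/\sqrt m$. Let $F:\mathbb R^k\to[0,1]$ have bounded derivatives up to order four. With constants depending only on $k$ and those bounds,

$$\begin{aligned}|\mathbb EF(A\xi)-\mathbb EF(AG)|&=O(\beta),\\ \|\mathbb E[F(A\xi)\xi]-\mathbb E[F(AG)G]\|_\infty&=O(\beta/\sqrt m).\end{aligned} \tag{8}$$

For the first estimate, follow Lindeberg and replace the coordinates one at a time. The first two moments agree and $\mathbb E|G_1|^3\le2\,\mathbb E|\xi_1|^3$, so each replacement costs $O(\beta/m)$.

For the second, Taylor expansion in $\xi_x$ gives

$$\mathbb E[F(A\xi)\xi_x]=\Big\langle A_x,\ \mathbb E\nabla F\Big(\sum_{y\ne x}A_y\xi_y\Big)\Big\rangle+O(\beta/\sqrt m).$$

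The same holds for $G$. Now apply the replacement argument to $\nabla F$.

**Step 2: A bound on a small cube.** For $s\in\{\pm1\}^m$, take $A=s^\top/\sqrt m$ and $F=(1+\sin)/2$. Then $\mathbb EF(AG)=\frac12$ and $\mathbb E[F(AG)G]=\frac12e^{-1/2}s/\sqrt m$.

Let $y_s=\mathbb E[F(A\xi)\xi]/\mathbb EF(A\xi)$. For small $\beta$, Eq. (8) gives $\mathbb EF(A\xi)\ge\frac13$ and $s_x(y_s)_x\ge1/(2\sqrt m)$ for all $x$. Jensen's inequality gives $\phi(y_s)\le3\Phi$.

For any direction $u$, choosing $s$ to be its sign vector yields $\langle u,y_s\rangle\ge\|u\|_1/(2\sqrt m)$. The convex hull of the $y_s$ therefore contains the cube of half-width $1/(2\sqrt m)$. Hence

$$\phi(w)\le3\Phi\qquad\text{whenever }\|w\|_\infty\le\tfrac1{2\sqrt m}. \tag{9}$$

**Step 3: A fixed number of points.** Fix $k$, put $\gamma=k^{-1/2}$, and take any $V_1,\dots,V_k$ in the support of $V$. Let $A$ have these rows. Define

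$$\tilde V_i=(V_i,\gamma e_i)\in\mathbb R^{m+k},\qquad W=\frac1k\sum_i\tilde V_i,\qquad t=|W|\in(0,2].$$

Place mass $p=\frac1{k(1+t)}\ge\frac1{3k}$ on each $\tilde V_i$, and the remaining mass on $-W/t$. This distribution is centered and lies in the ball of radius $1+\gamma$.

Let $G'$ be an independent standard Gaussian in $\mathbb R^k$. The projection of $(G,G')$ onto the span of the $\tilde V_i$ is determined by $AG+\gamma G'$. Apply Lemma 3.1 and Strassen's theorem in that span. We obtain functions $g_i\ge0$ of $AG+\gamma G'$ such that

$$\sum_ig_i\le1,\qquad\mathbb Eg_i=p,\qquad\mathbb E[g_iG]=\frac{p\tau}{1+\gamma}V_i .$$

The functions $F_i(y)=\mathbb Eg_i(y+\gamma G')$ are Gaussian smoothings of $[0,1]$-valued functions. Their derivatives up to order four are thus bounded in terms of $k$ alone. By Eq. (8), once $\beta$ is small in terms of $k$,

$$p_i:=\mathbb EF_i(A\xi)\ge\frac p{1+\gamma},\qquad y_i:=\frac{\mathbb E[F_i(A\xi)\xi]}{p_i}=\frac\tau{1+\gamma}V_i+w_i,$$

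where $\|w_i\|_\infty\le\gamma/(2\sqrt m)$. Jensen's inequality gives $\sum_ip_i\phi(y_i)\le\Phi$. Also,

$$\frac{\tau V_i}{(1+\gamma)^2}=\frac1{1+\gamma}\,y_i+\frac\gamma{1+\gamma}\Big(-\frac{w_i}\gamma\Big).$$

Convexity and Eq. (9) now yield

$$\frac1k\sum_i\phi\Big(\frac{\tau V_i}{(1+\gamma)^2}\Big)\le\frac1{kp}\sum_ip_i\phi(y_i)+3\gamma\Phi\le(1+t+3\gamma)\Phi .$$

**Step 4: Averaging.** Let the $V_i$ be independent copies of $V$. Then $\mathbb Et^2\le(1+\gamma^2)/k$, so $\mathbb Et\le2\gamma$ and

$$\mathbb E\phi\big(\tau V/(1+\gamma)^2\big)\le(1+5\gamma)\Phi .$$

Since $\phi(y/r)\le\phi(y)/r$ for $r\ge1$, we conclude that

$$\frac{\tau V}{(1+\gamma)^2(1+5\gamma)}\preceq\xi .$$

Choose $k$ large in terms of $\eta$, and then $\beta_0$ small in terms of $k$. $\square$

## Appendix B. Parameters for Theorem 3.3

Write $b=a-1$ and

$$\rho^2=\frac{\sinh^2(B/2)}{(m-1)\sinh^2(\epsilon/2)}=\frac{a(c-1)^2}{(m-1)b^2c}.$$

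Randomized response with equality in Eq. (4) has $\rho^2=(m-1)a/c\le\min\{m-1,\ a/b\}$. This is at most $17^2$ if $m\le290$ or $b\ge1/288$.

Otherwise, apply Lemma 3.5 with

$$d=\min\{\lfloor m/2\rfloor,\ \lfloor(16b)^{-2}\rfloor\},\qquad\lambda=8b\sqrt d\le\tfrac12 .$$

Substitution gives

$$\rho^2=\frac{64am}{(m-1)D},\qquad D=(1-\lambda)\Big(\lambda+(1-\lambda)\frac dm\Big).$$

If $d=\lfloor m/2\rfloor$, then $D\ge(1-\lambda)(1+2\lambda)/3\ge1/3$. If not, then $d\ge324$ and $\lambda\ge\frac12\sqrt{d/(d+1)}>0.49$, so $D\ge\lambda(1-\lambda)>0.249$. Since $am/(m-1)<1.01$, both cases give $\rho^2<260<17^2$. $\square$

## Appendix C. Proof of Theorem 3.4

Pad the domain so that $m=2^J$, extending each query by copying one of its rows. This less than doubles $m$. The client privately draws $X'=\mathrm{RR}_{1/2}(X)$.

**Periods with $\epsilon_t\le1/256$.** For $\epsilon\le1/256$ and nonzero $\ell\in K_\epsilon$, the entries of $\ell^{(1/2)}=2\ell-\bar\ell\,\mathbf 1$ are positive, with ratios at most $(2a-1)/(2-a)\le a^4$. By Eq. (3), it suffices to serve buyers of budget $4\epsilon_t$ on $X'$.

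For integers $j\le J$, put $\eta_j=2^{j/2}/(64\sqrt m)$. Let $j_t$ be the least $j$ with $4\epsilon_t\le\eta_j$. The record in period $t$ consists of the following $Z_j$, for $\min\{j_1,1\}\le j\le j_t$.

- For $j\le0$, $Z_j$ is a fresh $\mathrm{SS}(m/2,\,2^{j/2-1})$ report of $X'$.
- For $j\ge1$, $Z_j=T_j$ is a uniformly random half of $T_{j-1}$ containing $X'$, where $T_0=[m]$. This is $\mathrm{SS}(m2^{-j},1)$ on the domain $T_{j-1}$.

*Exactness.* We have

$$8(e^{2\eta_j}-1)\sqrt d\le32\eta_j\sqrt d=2^{j/2-1}\sqrt{d/m}.$$

By Lemma 3.5, given the earlier reports, $Z_j$ is therefore $2\eta_j$-universal on the values of $X'$ that remain possible.

Suppose the index rises to $j$ when a buyer's transcript is $h_0$. Until it rises again, the continuation has likelihood $\ell_h^{(1/2)}/\ell_{h_0}^{(1/2)}\in K_{2\eta_j}$. We serve it with a new responder for $Z_j$. Given $X'$ and the earlier reports, $h_0$ is independent of $Z_j$. The two likelihoods thus multiply to $\ell_h^{(1/2)}$, as required.

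*Privacy.* For $\lambda\le\frac12$, $\mathrm{SS}(m/2,\lambda)$ has budget $\ln\frac{1+\lambda}{1-\lambda}\le3\lambda$. If $j_t\le0$, summing the geometric series gives $B^{(t)}=O(2^{j_t/2})$.

If $j_t\ge1$, the likelihood $q$ of the record, as a function of $X'$, vanishes outside $T_{j_t}$ and varies by a bounded factor on it. As a function of $X$, the likelihood is $(q+\bar q\,\mathbf 1)/2$. Thus

$$e^{B^{(t)}}\le1+\max q/\bar q=O(2^{j_t}).$$

In both cases $\sinh(B^{(t)}/2)=O(2^{j_t/2})$. By the minimality of $j_t$, this is $O(\epsilon_t\sqrt m)$.

**Periods with $\epsilon_t>1/256$.** The client relaxes $X'$ to $\mathrm{RR}_{\lambda_t}(X)$, with $\lambda_t=\max\{\frac12,\,1-e^{-\epsilon_t}\}$, and appends the result. This is the relaxation of [4]. Since $\mathrm{RR}_\lambda=\mathrm{RR}_{\lambda/\lambda'}\circ\mathrm{RR}_{\lambda'}$ for $\lambda\le\lambda'$, the new output can be drawn from its conditional distribution given $X$ and the old one.

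The entire past is then independent of $X$ given the newest output. By Eq. (3), each transcript has likelihood $\ell_h^{(\lambda_t)}$ in that output. These vectors stay nonnegative because $1-\lambda_t\le e^{-\epsilon_t}$, so the responder of Section 2.3 continues the transcript exactly.

The whole record has $e^{B^{(t)}}=1+m\max\{1,\,e^{\epsilon_t}-1\}$. For $\epsilon_t>1/256$, this is $O(m\sinh^2(\epsilon_t/2))$. $\square$
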